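# Learning from Noisy Sufficient Statistics Requires a Junction Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to learn a graphical model under differential privacy is to perturb its sufficient statistics and fit the model to the result. We determine the model structures for which this works. If the cliques form a junction tree, Laplace noise is sample-optimal among private methods. For every other structure, even a triangle, every private estimator based on the sufficient statistics has worst-case total variation error at least 0.49 until the population size reaches $2^{\Omega(L^2)}$, where $L$ is the number of states. This holds at any fixed privacy level and with unlimited computation, and the exponent is tight for pairwise models. Polynomial populations suffice if one drops either privacy or the restriction to sufficient statistics. We prove similar separations for binary Ising models, where Laplace-perturbed marginals of any fixed order also fail.

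## 1. Introduction

Fisher (1922) introduced sufficient statistics as summaries of a sample that lose no information about the model. The idea has become a design principle for private data analysis. Sun, Sheldon, and Kumar (2015) considered a data provider who adds Laplace noise to the contingency tables of a graphical model, and asked whether the model can still be estimated. They showed experimentally that inference in collective graphical models (Sheldon & Dietterich, 2011) succeeds for a Markov chain. Later work extended the approach to general graphs (Bernstein et al., 2017; McKenna et al., 2019). For a fixed model, the noise is harmless as the population tends to infinity (Foulds et al., 2016; Bernstein et al., 2017).

In this paper, we ask how large the population must be, and find a dichotomy. The required size is polynomial in the number of states $L$ *if and only if the model is decomposable*. For pairwise models on a fixed graph with at least one edge, at fixed privacy and small fixed error, the sizes are as follows.

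| Estimator | Forest | Graph with a cycle |
|---|---|---|
| Not private, uses the tables | $\Theta(L^2)$ | $O(L^2\log L)$ |
| Private, uses the individual records | $\Theta(L^2)$ | $O(L^2\log L)$ |
| Private, uses the tables | $\Theta(L^2)$ | $2^{\Theta(L^2)}$ |

Our main result is the exponential lower bound (Theorem 3). It allows correlated noise, data-dependent noise, and repeated adaptive access to the tables. The tables determine the likelihood function, so it covers every private method that uses the data only through the likelihood. The proof constructs populations that differ in about half of their records, yet have identical tables after a constant number of records are replaced. An estimator that protects those few records cannot reliably tell the populations apart.

Yang et al. (2012) criticized the statistical quality of perturbed tables. Montanari (2015) and Bresler et al. (2014) showed that reducing data to sufficient statistics can make estimation computationally hard; our obstruction is information-theoretic. Straszak & Vishnoi (2019) proved that maximum-entropy distributions are stable when the marginal polytope has facets with small integer normals. That condition can fail because 0/1 matrices can be very ill-conditioned (Alon & Vu, 1997). Our construction builds on the idea of De Loera & Onn (2006) that three-way tables can encode arbitrary linear systems; see also Sullivant (2005). To get a tight statistical lower bound, we must make the hard populations typical samples from the model and fit $\Theta(L^2)$ equations into $L$ states.

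## 2. Collective Graphical Models

Let $V$ be a set of variables with states in $\mathcal X$, where $|\mathcal X|=L\ge2$. Let $\mathcal C$ be a family of $m$ subsets that cover $V$, called *cliques*. The individual model is

$$p(x;\theta)\propto\prod_{C\in\mathcal C}\phi_C(x_C)=\exp\{\theta\cdot f(x)\}.\tag{1}$$

The vector $f(x)\in\{0,1\}^d$, with $d=\sum_C L^{|C|}$, indicates the setting of each clique. Constant functions have the form $\theta\cdot f$, so the normalizer can be absorbed into $\theta$. Let $\mathcal P$ be the closure of this family, and let $F$ be the matrix with columns $f(x)$.

A *population* consists of $M$ independent records from some $p\in\mathcal P$. If $v(x)$ counts the records equal to $x$, then $\mathbf n=Fv$ lists the clique contingency tables. These are sufficient: given $\mathbf n$, all ordered samples with those tables are equally likely.

The model is *decomposable*, or has a junction tree, if its cliques can be ordered so that each separator $D_i=C_i\cap(C_1\cup\dots\cup C_{i-1})$, $i\ge2$, lies in one earlier clique. Consider the graph that joins variables sharing a clique. Beeri et al. (1983) showed that a model fails to be decomposable exactly when this graph has a chordless cycle of length at least four, or a complete subgraph contained in no member of $\mathcal C$. A pairwise model is decomposable exactly when its graph is a forest.

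**Example.** Let $X_1,X_2,X_3$ be a person's home, work, and evening locations among $L$ regions. The model with home–work and work–evening potentials is decomposable. Adding a potential for the trip home gives a triangle, which is not. This adds only $L^2$ parameters, but we will see that it changes the required population from quadratic to exponential.

### 2.1. Private Estimators

An estimator maps a population to a random distribution $q$. Its *risk* is $\sup_{p\in\mathcal P}\mathbb E\,\mathrm{TV}(q,p)$, where TV is total variation distance. The expectation is continuous in $p$, so restricting to strictly positive potentials gives the same risk.

An estimator is *$(\varepsilon,\delta)$-private* if $\Pr(q\in E)\le e^\varepsilon\Pr(q'\in E)+\delta$ for every event $E$, whenever $q,q'$ are its outputs on populations that differ in one record. We omit $\delta$ when it is zero. Iterating the definition along at most $g$ replacements gives *group privacy* (Dwork & Roth, 2014):

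$$\mathbb E\,\psi(q)\le e^{g\varepsilon}\big(\mathbb E\,\psi(q')+g\delta\big)\qquad\text{for all }0\le\psi\le1.\tag{2}$$

An estimator is *table-based* if its output distribution depends only on $\mathbf n$. The main example processes $\mathbf y=\mathbf n+\xi$, where $\xi$ has independent Laplace entries of scale $b$. This is $\varepsilon$-private for $b=2m/\varepsilon$.

### 2.2. Privacy Alone and Sufficiency Alone

Standard arguments show that neither restriction is expensive by itself.

**Proposition 1.** *Let $0<\alpha<1/2$ and $\Gamma=d\log(L^{|V|}/\alpha)$. Some $\varepsilon$-private estimator has risk at most $\alpha$ with $M=O(\Gamma/\alpha^2+\Gamma/(\alpha\varepsilon))$. Some non-private table-based estimator has risk at most $\alpha$ with $M=O(\Gamma/\alpha^2)$.*

*Proof.* Write $\log p(x)=\theta\cdot f(x)$. Cut $\mathbb R^d$ by the hyperplanes $\theta\cdot f(x)=-i\alpha$, for all $x$ and all integers $0\le i\le\lceil\alpha^{-1}\log(L^{|V|}/\alpha)\rceil$. The arrangement has $e^{O(\Gamma)}$ sign patterns. Two distributions with the same pattern agree within a factor $e^\alpha$, except on a set of mass at most $\alpha$ under each. Hence $\mathcal P$ has an $O(\alpha)$-cover of size $N=e^{O(\Gamma)}$.

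Suppose one of $N$ candidates is within $O(\alpha)$ of $p$. The $\varepsilon$-private selection algorithm of Bun et al. (2019) returns a candidate within $O(\alpha)$, with probability $1-\alpha$, from $O(\log(N/\alpha)(\alpha^{-2}+(\alpha\varepsilon)^{-1}))$ records. Rescaling $\alpha$ proves the first claim.

For the second, draw a uniformly random ordered sample with tables $\mathbf n$ and run the first estimator with $\varepsilon=1$. The new sample has the same distribution as the original. □

The last step is the classical reason that sufficient statistics lose nothing. It need not preserve privacy, because one record may change the entire resampled population.

## 3. Learning Algorithms

We first bound the risk of two known methods that use the noisy tables $\mathbf y$.

### 3.1. Decomposable Models

Algorithm 1 uses noisy conditional probabilities, as in Zhang et al. (2017).

> **Algorithm 1.** Set the negative entries of $\mathbf y$ to zero. Normalize the table of each $C_i$ to a conditional distribution $q_i(x_{C_i\setminus D_i}\mid x_{D_i})$, using the uniform distribution for all-zero rows. Return $q=\prod_iq_i$.

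**Theorem 1.** *For a decomposable model, Algorithm 1 has risk at most $\sqrt{d/(2M)}+db/M$.*

*Proof.* Let $\tilde p$ be the output on the exact tables. Its clique marginals are $\mathbf n/M$, and $p$ factors into conditionals in the same way as $\tilde p$. By the chain rule,

$$\mathrm{KL}(\tilde p\|p)\le\sum_C\mathrm{KL}(\mathbf n_C/M\|p_C)\le\sum_C\chi^2(\mathbf n_C/M\|p_C).$$

The right side has mean at most $d/M$, so Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(\tilde p,p)\le\sqrt{d/(2M)}$.

Next, couple $\tilde p$ and $q$ one clique at a time. Nonnegative rows $u,u'$ satisfy

$$\|u\|_1\,\mathrm{TV}\big(u/\|u\|_1,\ u'/\|u'\|_1\big)\le\|u-u'\|_1,$$

under any convention for zero rows. Summing over rows gives $\mathrm{TV}(\tilde p,q)\le\|\mathbf y-\mathbf n\|_1/M$, which has mean $db/M$. □

Let $\omega$ be the largest clique size. For fixed $\mathcal C$, a population of $O(L^\omega/\alpha^2+L^\omega/(\alpha\varepsilon))$ therefore suffices. For small $\alpha$, this is optimal among all $\varepsilon$-private estimators, since that many records are needed to learn one distribution on $L^\omega$ points (Acharya et al., 2021).

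### 3.2. General Models

Algorithm 2 fits consistent marginals and returns their maximum-entropy distribution, as in McKenna et al. (2019).

> **Algorithm 2.** Return a distribution $q\in\mathcal P$ that minimizes $\|Fq-\mathbf y/M\|_1$.

**Theorem 2.** *For any model, Algorithm 2 has risk at most $4d\,\big(m^d(1+b)^2/M\big)^{1/8}$.*

*Proof.* Let $p,q$ have the form (1), and put $\Delta=F(q-p)$. The vector $(q-p,\Delta)$ lies in the kernel of $[F,\,-I]$. It is therefore a sum of kernel vectors of minimal support whose signs agree with its own (Rockafellar, 1969). Each summand has at most $d+1$ nonzero entries. By Cramer's rule and Hadamard's inequality, these are proportional to integers of magnitude at most $m^{d/2}$.

Add up the summands whose second block is nonzero. The result is $(u,\Delta)$, where $Fu=\Delta$ and $\|u\|_1\le dm^{d/2}\|\Delta\|_1$. Both $p'=p+u$ and $q'=q-u$ lie coordinatewise between $p$ and $q$. They are distributions with $Fp'=Fq$ and $Fq'=Fp$.

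Write $H$ for entropy and $\tau=\|u\|_1/2\le1$. Since $\log p$ and $\log q$ are linear in $f$,

$$\mathrm{KL}(p'\|q)+\mathrm{KL}(q'\|p)=H(q)-H(q')+H(p)-H(p')\le2(\tau d+2\sqrt\tau).$$

The last step uses Fano's inequality and $\log L^{|V|}\le d$. Pinsker's inequality now gives

$$\mathrm{TV}(p,q)\le\tau+\sqrt{(d+2)\sqrt\tau}\le3\sqrt d\,\big(dm^{d/2}\|\Delta\|_1\big)^{1/4}.$$

This bound extends to $\mathcal P$ by continuity. For the output of Algorithm 2, we have $\mathbb E\|\Delta\|_1\le2\,\mathbb E\|Fp-\mathbf y/M\|_1\le2d(1+b)/\sqrt M$. Jensen's inequality completes the proof. □

For a fixed pairwise structure, Theorem 2 requires $M=2^{O(L^2)}$. We now show that no private table-based estimator does better when the graph has a cycle.

## 4. Lower Bound

We encode a linear system in a three-way table, choose a system that amplifies small changes exponentially, and place it inside an arbitrary non-decomposable model.

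### 4.1. Linear Equations in Three-Way Tables

Consider a homogeneous linear system with coefficients in $\{0,\pm1\}$, in which every unknown occurs. Build a directed multigraph as follows.

- For each equation $e$, create a tail node, a head node, and two parallel arcs $e^+,e^-$ from tail to head.
- For each unknown $z$, order its equations cyclically. Add a *private arc* from the head of each to the tail of the next.
- Give $z$ two directed cycles, $z^+$ and $z^-$, that both use all its private arcs. The cycle $z^+$ crosses $e$ by the arc whose sign is the coefficient of $z$ in $e$. The cycle $z^-$ uses the other arc.

A *flag* is a triple (node, arc, cycle) in which the cycle is one of those just defined, the arc lies on it, and the node is an end of the arc. A flag *belongs* to the unknown of its cycle. Its sign is the sign of its cycle if the node is the arc's head, and the opposite otherwise. An unknown that occurs in $k$ equations has $8k$ flags, half of each sign.

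**Lemma 1.** *A real vector $\nu$ on the flags has all three pairwise marginals equal to zero if and only if there is a solution of the system such that $\nu(x)=\operatorname{sgn}(x)\,z$ whenever $x$ belongs to $z$.*

*Proof.* Each occurring (arc, cycle) or (node, cycle) pair lies in exactly two flags, one at a head and one at a tail. These marginals vanish exactly when each cycle has a value $\gamma$ with $\nu=\gamma$ at heads and $\nu=-\gamma$ at tails.

The (node, arc) marginals then vanish exactly when the values of the cycles through each arc sum to zero. On a private arc, this says that $z^+$ and $z^-$ have opposite values, which we call $z$ and $-z$. On $e^+$ or $e^-$, it says that equation $e$ holds. □

### 4.2. Levers

Fix integers $K\ge3$ and $T\ge1$. For $i\in[K]$ and $0\le t<T$, impose

$$z'_{i,t}=z_{i,t},\qquad z_{i,t+1}=z_{i,t}+z'_{i,t}.\tag{3}$$

For $\sigma\in\{\pm1\}^K$ and $1\le l<K^2$, impose

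$$w_{\sigma,1}=\sum_i\sigma_iz_{i,T},\qquad w_{\sigma,l+1}=w_{\sigma,l}.\tag{4}$$

We call this system a *lever* of depth $T$, and the unknowns $z_{i,0}$ its *handles*. The handles determine the solution. Setting handle $i$ to one and the others to zero gives $w_{\sigma,l}=\sigma_i2^T$.

One case below needs $j\ge0$ extra binary coordinates. Let $\Omega$ be the set of *records* $(x,\tau)$, where $x$ is a flag and $\tau\in\{\pm1\}^j$. Such a record belongs to the unknown of $x$ and has sign $\operatorname{sgn}(x)\tau_1\cdots\tau_j$. For $j=0$, records are just flags. Throughout, $K$ and $j$ are constants, so $|\Omega|=O(T)$.

Let $\nu_i$ assign to each record its sign times the value of its unknown in the solution for handle $i$. Let $S\subset\Omega$ consist of the records that belong to no handle. Write

$$\nu_i=\nu_i^S+r_i^+-r_i^-,\tag{5}$$

where $\nu_i^S$ is the restriction to $S$ and $r_i^\pm$ are the positive and negative parts outside $S$. The entries of $\nu_i^S$ sum to zero. A handle occurs in two equations, so $\|r_i^\pm\|_1=2^{j+3}$. This quantity depends on neither $K$ nor $T$.

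Put $a(x)=\max_i|\nu_i(x)|$ for $x\in S$. The total of $a$ over the records of the $w$ unknowns is $A=2^{j+3}(2K^2-1)2^{K+T}$. Its total over the other records is at most $2^{j+3}K(2^K+6)2^T$. Hence

$$A\le\|a\|_1\le(1+1/K)A.\tag{6}$$

Let $E_\sigma^\pm$ be the records of sign $\pm$ that belong to $w_{\sigma,1},\dots,w_{\sigma,K^2}$. These sets are disjoint and have equal size. If $\pi_i$ is the uniform distribution on $\bigcup_\sigma E_\sigma^{\sigma_i}$, then, coordinatewise,

$$a+\nu_i^S\ge A\pi_i.\tag{7}$$

### 4.3. Placing a Lever in a Model

A model *realizes* the lever if $\Omega$ can be identified with a subset of $\mathcal X^V$ so that:

- **(R1)** $F\nu_i=0$ for every $i$.
- **(R2)** The vectors $f(x)$, $x\in S$, are linearly independent.
- **(R3)** Some function $\Phi=\theta_0\cdot f$ is zero on $S$ and at least one on $\mathcal X^V\setminus S$.

In that case, *every distribution $p$ on $S$ belongs to $\mathcal P$*. Indeed, if $p$ is positive on $S$, then (R2) gives $\theta$ with $\theta\cdot f=\log p$ on $S$. The models with parameters $\theta-\beta\theta_0$ converge to $p$ as $\beta\to\infty$. The remaining distributions on $S$ follow by closure.

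**Lemma 2.** *For each non-decomposable $\mathcal C$ there is $j\le|V|-3$ with the following property. For each $K$ there is $c>0$ such that the model realizes every lever of depth $T\le cL^2$, with $\|\theta_0\|_\infty=O(T)$.*

*Proof.* We begin with the triangle and $j=0$. Call nodes, arcs, and cycles *objects* of kinds 1, 2, and 3. Say that $S$ *uses* a pair of objects if the pair occurs in one of its flags. By the definition of a flag,

$$\text{a triple whose three pairs are used by }S\text{ belongs to }S.\tag{8}$$

Assign time $t$ to the equations (3) with index $t$, and time $T$ to the equations (4). The nodes and parallel arcs of an equation inherit its time. The cycles and private arcs of an unknown receive the earliest time at which it occurs. There are $O(1)$ objects at each time, and the three times in any flag lie in a set $\{t,t+1\}$.

**Folding.** One state per object would give only $T=O(L)$, so we reuse states. Choose a self-avoiding nearest-neighbor path $(P_1(t),P_2(t))$, $0\le t\le T$, in a square grid with coordinates of size $O(\sqrt T)$. Put $P_3=-P_1-P_2$ and $P=(P_1,P_2,P_3)$. Give an object of kind $k$ and time $t$ the state

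$$\big(P_k(t),\ \ P(t)\bmod4,\ \ \text{its index among the objects of time }t\big).$$

This uses $O(\sqrt T)$ states. Call the first component the *level*, and give unused states level zero.

The states of a pair that occurs in a flag determine that pair. To see this, consider either object. Its level gives one coordinate of its point $P(t)$. Its partner's level gives a second coordinate to within one, and the residue then gives that coordinate exactly. Thus $P(t)$, $t$, and the object are determined.

It follows that the map from flags to triples of states is injective and only relabels the occupied cells of the pairwise tables. Lemma 1 gives (R1). It also gives (R2), because the only solution with all handles zero is the zero solution.

**Excluding other triples.** Let $x=(x_1,x_2,x_3)$ have levels $\ell_1,\ell_2,\ell_3$. Call a pair of states *valid* if it represents a pair used by $S$. For $k=1,2$, if $(x_k,x_3)$ is valid and represents objects of times $t_k,t_3$, put $u_k=P_k(t_k)-P_k(t_3)\in\{0,\pm1\}$. Otherwise put $u_k=0$. Define

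$$\Phi(x)=(\ell_1+\ell_2+\ell_3)^2-u_1^2-u_2^2+3\,\#\{\text{invalid pairs in }x\}.$$

This is a sum of pairwise functions of size $O(T)$.

If $x\in S$, then $\ell_1+\ell_2+\ell_3=u_1+u_2$. A step of the path changes only one of $P_1,P_2$, so $u_1u_2=0$ and $\Phi(x)=0$. If some pair is invalid, or if $|\ell_1+\ell_2+\ell_3|\ge2$, then $\Phi(x)\ge1$.

Suppose finally that all pairs are valid and $|\ell_1+\ell_2+\ell_3|\le1$. The pairs $(x_1,x_2)$ and $(x_1,x_3)$ each identify an object with state $x_1$. Their points $P,P'$ satisfy

$$P_1=P_1'=\ell_1,\qquad|P_2-\ell_2|\le1,\qquad|P_3'-\ell_3|\le1.$$

Hence $|P_2-P_2'|\le3$. The residues agree modulo four, so $P=P'$ and the two objects coincide. The same argument applies to $x_2$ and $x_3$. By (8), $x\in S$. This proves (R3) for the triangle.

**Other structures.** We reduce to the two obstructions of Section 2, as Atserias & Kolaitis (2021) do for the consistency of tables. Variables outside the obstruction are held constant.

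Given a chordless cycle, place $x_1$ and $x_2$ on two adjacent variables and copies of $x_3$ on the rest. Each clique meets the cycle in at most two variables, so (R1) holds. All three pairwise tables of the triangle appear, so (R2) holds.

Otherwise, take a minimal complete subgraph contained in no clique. It has $j+3$ variables for some $j\ge0$, and each proper subset lies in a clique. Place $(x_1,x_2,x_3,\tau)$ on it. Every clique omits some $x_k$ or some $\tau_l$. Its table of $\nu_i$ vanishes by Lemma 1 in the first case and by cancellation of signs in the second, giving (R1). The tables determine all three pairwise marginals for each fixed $\tau$, giving (R2).

In both cases, (R3) follows by adding to $\Phi$ penalties of size $O(T)$ for disallowed states and for disagreements between adjacent copies. □

### 4.4. From Levers to Estimation Error

**Lemma 3.** *Fix $j$ and $\varepsilon$, and let $g=500\cdot2^{j+6}$. There are $K$ and $M_0$ such that the following holds for $M\ge M_0$. If a model realizes the levers of all depths $T\le\log_2M$, then every table-based $(\varepsilon,\delta)$-private estimator with $\delta\le e^{-g(1+\varepsilon)}$ has risk at least $0.491$.*

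*Proof.* Set $\eta=1/500$ and $K=\lceil e^{2g\varepsilon}/\eta^2\rceil$. Take the largest $T$ for which $\|a\|_1\le\eta M$. By (6), $T\le\log_2M$ and $\|a\|_1>\eta M/4$. Put

$$h=\lfloor(1-\eta)M/\|a\|_1\rfloor\le4/\eta,\qquad R=M-h\|a\|_1\in[\eta M,2\eta M].$$

Write $s=|S|=O(\log M)$. Let $u$ be uniform among the nonnegative integer vectors on $S$ with sum $R$. Define populations of size $M$ by

$$v_0=ha+u,\qquad v_i=h(a+\nu_i^S)+u.$$

Let $\Lambda_i$ be the set of possible values of $v_i$. By (6) and (7),

$$\mathrm{TV}(v/M,\pi_i)\le1-hA/M\le3\eta\qquad\text{for all }v\in\Lambda_i.\tag{9}$$

**No output fits many of the $\pi_i$.** For a distribution $q$, set $G^\pm(\sigma)=\min\{2^Kq(E_\sigma^\pm),1\}$. With $\sigma$ uniform, define

$$\psi_i(q)=\big|\mathbb E_\sigma[\sigma_i(G^+(\sigma)-G^-(\sigma))]\big|\in[0,1].$$

Since $\mathbb E_\sigma[G^++G^-]\le1$,

$$1-\mathrm{TV}(q,\pi_i)=\sum_x\min\{q(x),\pi_i(x)\}\le\mathbb E_\sigma G^{\sigma_i}(\sigma)\le\frac{1+\psi_i(q)}2.\tag{10}$$

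The functions $\sigma_i$ are orthonormal and $|G^+-G^-|\le1$. Bessel's inequality gives $\sum_i\psi_i(q)^2\le1$, so $K^{-1}\sum_i\psi_i(q)\le K^{-1/2}$.

**Privacy hides $i$.** Fix $u$, and choose a subpopulation $o\le u$ of size $2^{j+3}h\le g/2$. This is possible for large $M$. By (5) and (R1), the populations

$$v_0-o+hr_i^-\qquad\text{and}\qquad v_i-o+hr_i^+$$

have identical tables, so the estimator has the same output distribution on both. They are within $g/2$ replacements of $v_0$ and $v_i$, respectively. Thus (2) applies to the outputs $q_i$ on $v_i$ and $q_0$ on $v_0$. Averaging over $u$ and $i$ gives

$$\frac1K\sum_i\mathbb E\,\psi_i(q_i)\le e^{g\varepsilon}\big(K^{-1/2}+g\delta\big)\le2\eta.\tag{11}$$

**These populations arise by independent sampling.** For each $i$, define a prior on $\mathcal P$ by drawing $v_i$ and then drawing $p\sim\mathrm{Dirichlet}(v_i+\mathbf 1)$ on $S$. Let $v$ be the counts of $M$ independent records from $p$.

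The transition probability from $v_i$ to $v$ is a constant times

$$\int\mathrm{Mult}(v_i;M,p)\,\mathrm{Mult}(v;M,p)\,dp.$$

This transition matrix is symmetric, hence doubly stochastic. Since $v_i$ is uniform on $\Lambda_i$, every value of $v$ has probability at most $1/|\Lambda_i|$. The output $q$ on $v$ therefore satisfies

$$\mathbb E[\psi_i(q)\,\mathbb I(v\in\Lambda_i)]\le\mathbb E\,\psi_i(q_i).\tag{12}$$

We have $v\in\Lambda_i$ exactly when $v\ge v_i-u$. Given $v_i$, the beta-binomial variable $v(x)$ has mean within $s$ of $v_i(x)$ and variance at most $M/2$. Each value of $u(x)$ has probability at most $s/R$. Splitting at $u(x)=M^{2/3}$ and using Chebyshev's inequality,

$$\Pr(v\notin\Lambda_i)\le s\left[\frac{(M^{2/3}+1)s}{R}+\frac{M}{2(M^{2/3}-s)^2}\right]=o(1).$$

Also $\mathbb E\,\mathrm{TV}(v/M,p)\le\sqrt{s/M}=o(1)$.

On the event $v\in\Lambda_i$, (9) and (10) imply

$$\mathrm{TV}(q,p)\ge\tfrac12-\tfrac12\psi_i(q)-3\eta-\mathrm{TV}(v/M,p).$$

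Take expectations, average over $i$, and apply (11) and (12). The average error under our priors is at least $\frac12-4\eta-o(1)=0.492-o(1)$. □

**Theorem 3.** *Let $\mathcal C$ be any non-decomposable structure. There is $g=g(\mathcal C)$ such that, for every $\varepsilon>0$, there are $c,\kappa>0$ with the following property. For all sufficiently large $L$ and all*

$$M\le2^{cL^2},$$

*every table-based $(\varepsilon,\delta)$-private estimator with $\delta\le e^{-g(1+\varepsilon)}$ has risk at least $0.49$. This remains true if the risk is taken only over models (1) with $\|\theta\|_\infty\le(2M)^\kappa\log L$.*

*Proof.* For $M\ge M_0$, Lemmas 2 and 3 give the first claim.

To bound the parameters, consider $p$ drawn from a prior in Lemma 3. Each Dirichlet coordinate is below $M^{-3}$ with probability at most $(M+s)M^{-3}$. So, with probability $1-o(1)$, none is. By (R2), the columns of $F$ indexed by $S$ contain an invertible $s\times s$ submatrix. Its inverse has entries of magnitude at most $m^{s/2}$. Hence $\theta\cdot f=\log p$ has a solution on $S$ with

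$$\|\theta\|_\infty\le3s\,m^{s/2}\log M=M^{O(1)}.$$

Take $\beta=m\|\theta\|_\infty+\log(M^2L^{|V|})$. The parameters $\theta-\beta\theta_0$ satisfy the stated bound, and their model is within $M^{-2}$ of $p$ in total variation. Substituting this model for $p$ changes the expected error by $o(1)$. Enlarging $M_0$ gives the second claim.

For $M<M_0$, let one variable be uniform on a random set of $\lceil\sqrt L\rceil$ states, and hold the others constant. The observed states have mass at most $M_0/\sqrt L$. Each unobserved state belongs to the set with conditional probability at most $2/\sqrt L$. Every estimator therefore has expected error at least $1-(M_0+2)/\sqrt L$. Parameters of size $O(\log L)$ approximate these distributions to within $1/L$. □

Theorems 1 and 3 establish the dichotomy. Theorem 2 shows that the exponent $L^2$ is tight for every pairwise model with a cycle.

Theorem 3 covers Laplace noise of any fixed scale, however small. It also covers Gaussian noise of any fixed positive variance, which is $(\varepsilon,e^{-\Omega(\varepsilon^2)})$-private for large $\varepsilon$.

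The lower bound is a worst-case statement, and large parameters are necessary for it. If two models have $\|\theta\|_\infty,\|\theta'\|_\infty\le B$, then

$$\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=(\theta-\theta')\cdot F(p-q)\le2B\|F(p-q)\|_1.$$

Algorithm 2 restricted to such models therefore needs only $\mathrm{poly}(B,d,b)$ records at fixed accuracy. For a fixed pairwise model with a cycle, the required population thus lies between two fixed positive powers of $\min\{B,2^{L^2}\}$, up to factors polynomial in $L$. The estimators of Proposition 1 and Theorem 1 have no dependence on $B$.

## 5. Binary Models

Large state spaces are not essential. We now consider Ising models, that is, pairwise models on $N$ variables with states $\{0,1\}$.

### 5.1. Dense and Bounded-Degree Graphs

The *band graph* of width $W$ joins variables whose indices differ by at most $W$. It has bounded degree and bounded treewidth.

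**Theorem 4.** *For every $\varepsilon$ there are $c>0$, $M_0$, and $W$ such that every table-based $\varepsilon$-private estimator has risk at least $0.49$:*

1. *on the complete graph, for $M_0\le M\le2^{cN^2}$;*
2. *on the band graph of width $W$, for $M_0\le M\le2^{cN}$.*

*Proof.* We realize levers with $j=0$ and apply Lemma 3. In both constructions, each binary variable is a function of one coordinate of the flag, which gives (R1). The occupied cells of the flag's pairwise tables occur among the Ising statistics, which gives (R2). Unused variables are forced to zero by linear penalties.

For the complete graph, use one indicator for each state of each variable in the folded triangle. This takes $O(\sqrt T)$ bits. Write $\Phi$ as a quadratic function of the indicators. For each of the three groups, add a large multiple of $(\text{sum of its indicators}-1)^2$. This gives (R3).

For the band graph, use an indicator $Y_\alpha$ for each object $\alpha$. For $0\le t<T$, let $Z_{k,t}$ indicate that the chosen object of kind $k$ has time at most $t$. Put $Z_{k,-1}=0$ and $Z_{k,T}=1$. Define

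$$\Phi=\sum_{k,\;0\le t\le T}\Big(Z_{k,t}-Z_{k,t-1}-\sum_{\alpha\text{ of kind }k,\text{ time }t}Y_\alpha\Big)^2+\sum_{k,k',\;0\le t<T}Z_{k,t}(1-Z_{k',t+1})+\sum_{\alpha,\alpha'}Y_\alpha Y_{\alpha'}.$$

The last sum runs over pairs of different kinds that are not used by $S$ and whose times differ by at most one.

All terms are nonnegative integers. The first sum vanishes exactly when one object of each kind is chosen and the $Z$ variables are correct. The second then forces the three times to be within one of each other. By (8), the third forces the triple into $S$. This proves (R3). There are $O(T)$ bits, and ordering them by time gives constant bandwidth. □

Theorem 2 matches both exponents up to a factor $\log N$. For the band graph, there is also a simple remedy. Windows of $W+1$ consecutive variables form a junction tree, so Theorem 1 learns the model from their noisy tables with $O(N^2)$ records. Statistics that are redundant without privacy reduce the required population exponentially.

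### 5.2. Sufficient Statistics vs. Higher-Order Marginals

When interaction strengths are bounded, marginals of bounded order permit efficient learning of Ising models (Jayakumar et al., 2026). Without that assumption, no fixed order rescues the Laplace mechanism. The proof combines moment matching, familiar from statistical query lower bounds, with a Gaussian coupling.

**Theorem 5.** *Fix $k\ge2$ and $\varepsilon$, and let $r=\lfloor N^{1/(k+3)}\rfloor$. Release all $k$-way tables with Laplace noise of scale $b=2\binom Nk/\varepsilon$. If $M\le2^{r/2}$, every estimator using this release has risk $1-o(1)$ over Ising models on the complete graph, as $N\to\infty$.*

*Proof.* Read $(2k+2)r$ *active* bits as $2k+2$ integers in $[0,2^r)$, and set the other bits to zero. For $0\le t\le r$, let $p_t$ be uniform on the configurations whose integers sum to $(k+1)(2^r-1)+t$. A squared penalty enforces this constraint, so $p_t\in\mathcal P$. The supports are disjoint.

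By symmetry and Cauchy–Schwarz, $p_0$ has $\Omega(2^{(2k+1)r})$ support points. An event on at most $2k$ bits leaves two of the integers untouched. Given the other integers, the number of ways to complete these two changes by at most one when $t$ increases by one. Every such event therefore has probabilities under $p_t$ and $p_0$ that differ by $O(r2^{-r})$.

Let $\varphi\in\{0,1\}^D$, with $D=O(r^k)$, list the indicators of all assignments to at most $k$ active bits. Its means and covariances under $p_t$ and $p_0$ agree entrywise to within $O(r2^{-r})$.

Zhai (2018, Theorem 1.1) proved that a sum of $M$ i.i.d. centered vectors in $\mathbb R^D$, each of norm at most $\beta$, is within $5\sqrt D\,\beta(1+\log M)$ of the Gaussian with the same mean and covariance, in 2-Wasserstein distance. Apply this to the centered sums of $\varphi$, with $\beta=\sqrt D$. After restoring the means, the two Gaussians are at distance $o(1)$. This follows from $M\le2^{r/2}$ and the inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\Sigma-\Sigma'\|_{\mathrm{tr}}$. The sums under $p_t$ and $p_0$ can thus be coupled at expected Euclidean distance $O(r^{k+1})$.

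Only an $O(r/N)$ fraction of the tables contain an active bit, and the others are identical under all $p_t$. Each cell of an affected table is zero or a coordinate of the sum of $\varphi$. Shifting Laplace noise by $\Delta$ changes its distribution by at most $\|\Delta\|_1/b$ in total variation. The releases under $p_t$ and $p_0$ are therefore at distance $O(r^{k+2}/N)=O(1/r)$.

Finally, every output $q$ satisfies $\sum_{t=1}^rq(\operatorname{supp}p_t)\le1$ and $\mathrm{TV}(q,p_t)\ge1-q(\operatorname{supp}p_t)$. The expected error, averaged over $t=1,\dots,r$, is at least $1-O(1/r)$. □

## 6. Conclusion

Private learning from the sufficient statistics of a fixed graphical structure has polynomial sample complexity exactly when the structure is decomposable. In a pairwise model, one cycle raises the required population from $\Theta(L^2)$ to $2^{\Theta(L^2)}$, although private learning from the records remains nearly quadratic. Better inference cannot close this gap. A provider can avoid it by releasing the tables of a junction tree that contains the model. Whether this is necessary when a provider releases other, non-minimal collections of marginals remains open.
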